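# Tamper-Evident Partitioned Quantum Classifiers: A Threshold Theorem for Bounded-Complexity Attacks on Every Wire

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributing a quantum classifier over small processors exposes its intermediate states to adversarial gates, and known bounds on the resulting confidence shift grow with the total strength of these gates. We show that any quantum circuit can be partitioned so that an adversary attacking every wire, with gates of any strength, can force a rejection but has almost no other effect on the output. The construction uses no secret keys and has polylogarithmic size overhead. We assume trusted readout and, for quantum data, trusted encoding. We also bound the complexity of the attack. At each cut the adversary uses either $S$ adaptive gates per wire inside each link, or a circuit across links with light cones of at most $S$ gates, and it cannot feed stored qubits into the wires. For bounded-degree coupling between links, processors of $O(\log S)$ qubits suffice. The result is accepted with high probability when noise and perturbations are below a threshold independent of the circuit. No keyless network with classical links has this property, even for a classical classifier.

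## 1 Introduction

A quantum classifier that exceeds the size of one processor can be distributed over several, by wire cutting (Peng et al., 2020) or by quantum communication. Kananian and Jacobsen (2025) showed that an attack on the states passed between the processors amounts to inserting gates within the intermediate layers of the classifier. They bounded the change in each label probability by the sum of the distances of these gates from the identity. In their experiments, such gates can be more damaging than perturbations of the input. They left defenses to future work.

Their bound becomes vacuous after a single strong gate or many weak ones. Error correction does not remove the problem, since an adversary with access to all the links can apply a logical operation. This raises the question of whether a partitioned classifier must be easier to mislead than an unpartitioned one.

We show that it need not be, provided that the classifier may reject a run and the attack has bounded complexity per wire. We compile any circuit into a network of small nodes that share no secrets and have no protected channel. On acceptance, the network implements the original channel up to an error $\delta$ that does not depend on the strength of the adversarial gates or on how many wires they touch. The same network tolerates noise below a threshold, as well as a prescribed number of fully malicious nodes. It thus computes correctly under weak attacks and is almost never silently wrong under strong ones.

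The protection comes from a difference between classical and quantum messages. Any string of $w$ bits can be forged with $w$ gates, whereas most states of $w$ qubits require exponentially many. Turning this into a guarantee for a computation raises two difficulties. First, the links have constant width, so forgeries do succeed at a constant rate, and we must show that the adversary cannot make them succeed together. Second, the alarm raised at a tampered link must itself travel over tampered links.

Section 3 defines the attack model, Section 4 gives the construction, and Section 5 states the guarantees and their limits. The proofs are in the appendices.

## 2 Related Work

### 2.1 Adversarial Robustness of Quantum Classifiers

Most work on quantum adversarial learning concerns perturbed inputs (Lu et al., 2020; Dowling et al., 2024). Our starting point is the intermediate-layer attack model of Kananian and Jacobsen (2025). Sadhu and Jose (2026) study perturbations of the entanglement shared in distributed variational algorithms. These two works analyze attacks on a given circuit, whereas we redesign the circuit. We do not address perturbations made before the data are encoded.

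### 2.2 Tampering in Classical Circuits

Ishai et al. (2006) protect circuits against attacks that reset wires or modify a bounded number of them. Faust et al. (2011) allow an attack on every wire, provided that each attempt fails independently with some probability. Genkin et al. (2014) handle additive attacks on all wires, using a small trusted encoder and decoder. We borrow this trust model and the idea of propagating a failure signal. Without keys, classical messages cannot be protected against overwriting (Jafargholi and Wichs, 2015).

### 2.3 Quantum Tamper Detection and Fault Tolerance

The closest earlier results protect a single message without keys. Boddu and Kapshikar (2023) use random codes against families of unitaries. Bergamaschi (2024) detects qubit-wise tampering and observes that this is classically impossible. Bergamaschi and Boddu (2023) treat split-state adversaries and point out the difficulty of composing such codes in parallel. Broadbent et al. (2025, 2026) treat families of channels and circuits of prescribed polynomial size. The use of public random codes comes from this literature. What we add at the level of codes is a joint bound for arbitrarily many constant-size codewords attacked together.

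The threshold theorem (Aharonov and Ben-Or, 1997, 2008) protects a computation against weak noise. Breuckmann et al. (2026) correct adversarial faults, and a recent preprint (arXiv:2612.29299) reaches a constant fraction of the qubits in each layer. Those results correct an attack on part of the circuit, while ours detects an attack on all of it. Secure multiparty computation (Crépeau et al., 2002) tolerates malicious parties but assumes secure channels between the honest ones. We know of no earlier keyless guarantee for a general computation in which every wire may be overwritten.

We also use norm bounds on fault paths (Terhal and Burkard, 2005; Aliferis et al., 2006), majority voting on expanders (Pippenger, 1985), moments on the symmetric subspace (Harrow, 2013), and Clifford authentication (Aharonov et al., 2010).

## 3 Preliminaries

### 3.1 Quantum Classifiers and Norms

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the operator, Hilbert–Schmidt and diamond norms. For an operator $T$ with an $n$-dimensional domain, let $\nu(T)=\|T\|_2/\sqrt n$. All systems are finite-dimensional.

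A classifier is a unitary circuit on input and ancilla qubits, over the universal gate set of Section 3.4. Its size $s$ is its width times its depth. It implements an isometry $C$, and discarding all but the output qubits gives a channel $\mathcal E$. Label $k$ has probability $y_k(\sigma)=\mathrm{Tr}(\Pi_k\mathcal E(\sigma))$, where $\{\Pi_k\}$ is a measurement.

### 3.2 Partitioned Classifiers

A *network* consists of a sender, layers of *nodes*, and a receiver. A *link* is a bundle of qubit wires that runs from the sender or a node to the next layer or to the receiver. The links leaving one layer form a *cut*, with the sender counted as layer zero.

Each node applies a channel from its incoming to its outgoing wires. Its *size* is the total number of these wires. Qubits discarded by honest nodes are inaccessible to the adversary. An implementation is *$\varepsilon$-noisy* if each honest node is within diamond distance $\varepsilon$ of its specification. The sender and receiver are ideal. A network is *keyless* if its parts share no entanglement or secret randomness in advance.

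The receiver has no outgoing links. It either rejects, or accepts and produces the output qubits. We write $\hat{\mathcal E}$ for the trace-nonincreasing map from the input to the accepted output.

### 3.3 Attack Model

Each cut has a *coupling graph* on its links, of maximum degree $\Delta$, which says which links can interact. A link of $w$ wires comes with $wS$ fresh ancillas in the state $|0\rangle$. We consider two kinds of attack on a cut.

**Local attacks.** These are instruments whose Kraus operators are products $\bigotimes_e K_{j,e}$ over the links. Each $K_{j,e}$ is a product of at most $wS$ arbitrary one- or two-qubit matrices on the link and its ancillas, followed by projection of the ancillas onto $\langle0|$.

Already for $S=1$, this includes every protocol in which one attacker holds each wire and the attackers communicate classically for any number of rounds. Larger $S$ permits adaptively chosen entangling gates inside each link.

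**Shallow attacks.** These are circuits of one- and two-qubit unitaries on the wires and ancillas. Each gate acts within one link or between adjacent links, and the backward light cone of every wire contains at most $S$ gates.

For example, the global adversarial blocks of Kananian and Jacobsen (2025) consist of $\ell$ layers of rotations and commuting controlled-phase gates on a ring. With the wires ordered link by link, these are shallow attacks with $\Delta=2$ and $S=O(\ell^2)$, for all values of their parameters.

An *$(S,t)$-adversary* knows the whole network and has unlimited computing power and quantum memory. Before each cut it measures part of its memory to select a local or a shallow attack. Afterwards it keeps the outcome or the ancillas. Before the run, it also chooses up to $t$ nodes, which it replaces by arbitrary operations with access to its memory. Stored qubits can reach the wires only through these nodes.

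The adversary is *$\varepsilon$-weak* if it uses only shallow attacks whose gates are each within operator distance $\varepsilon$ of the identity. Its $t$ nodes remain arbitrary.

### 3.4 Fault-Tolerant Circuits

Let $X$ be a set of leaves of a forest. A leaf is *$k$-dense* if it lies in $X$. An inner vertex is $k$-dense if more than $k$ of its children are. The set $X$ is *$k$-sparse* if no root is $k$-dense.

A union of three 1-sparse sets is 3-sparse. Indeed, by induction, a vertex that is 3-dense for the union has four children that are each 1-dense for one of the three sets. Two of them share a set, so the vertex is 1-dense for that set.

**Fact 3.1** (Aharonov and Ben-Or, 1997, Lemma 2; 2008). *There are a constant $A$ and a universal gate set with the following property. For every circuit $C$ of size $s$ and every $L\ge1$, there is a layered circuit $C_L$ of bounded-size gates, including preparations, discards and idle steps, that encodes each qubit in a block of at most $A^L$ qubits. Moreover:*

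1. *The wires of $C_L$ are the leaves, all at depth $L$, of at most $As$ trees of arity at most $A$. Each tree spans at most $A^L$ consecutive layers.*
2. *Suppose the input is ideally encoded, Pauli errors occur on a 3-sparse set of wires, and all final blocks are ideally decoded. Then the resulting channel is exactly $C(\cdot)C^\dagger$.*

*For a classical input $x$, the encoding can be replaced by repetition of each input bit, and $C$ by the state $C|x\rangle$.*

This form follows from their lemma for 1-sparse sets by using $2L$ levels of concatenation and deleting every other level of the forest. A vertex that is 1-dense in their forest has at least four 1-dense grandchildren. The codes are CSS codes, so a label in the computational basis can be read by measuring single qubits and decoding classically.

## 4 A Tamper-Evident Partition

The construction has two parameters: the link width $w$ and a redundancy $m=2^L\ge\log s$. We put $D=2^w$.

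### 4.1 Link Codes

Each link $e$ carries one qubit, encoded by an isometry $V_e:\mathbb C^2\to\mathbb C^D$. The $V_e$ are drawn once, independently from the Haar measure, and are public. Let $P_e=V_eV_e^\dagger$.

To read a link, a node measures $\{P_e,I-P_e\}$. On the first outcome it decodes the qubit and sets the link's *flag* to 1. Otherwise the link is *erased*: the node uses $|0\rangle$ in place of the qubit and sets the flag to 0.

### 4.2 Data Links

Each gate of $C_L$ becomes a node, and each wire becomes a *data link*. The sender encodes the input. For classical data we replace the sender by source nodes, each holding a copy of one input bit.

The output blocks go to the receiver over *final* data links. The remaining blocks go to sink nodes, which read and discard them. All data links other than the final ones are called *inner*.

### 4.3 The Monitor

For bits $z=(z_e)$ indexed by the inner links, let $\varphi(z)=1$ if $\{e:z_e=0\}$ is 1-sparse, and $\varphi(z)=0$ otherwise. The monitor evaluates $\varphi$ on the flags.

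The function $\varphi$ has a layered circuit of AND, OR and copy gates with fan-in and fan-out at most two and size $s\,m^{O(1)}$, even though its inputs arrive at different times. To build it, delay the inputs of each tree by at most $A^L$ layers and evaluate the tree. Then combine the results that appear in the same layer by AND trees of a common depth $O(\log s)$, and feed them into a running AND.

Fix a constant $r$ such that for every $n$ there is an $r$-regular multigraph $G_n$ on $n$ vertices whose normalized adjacency matrix has all nontrivial eigenvalues in $[-1/8,1/8]$ (Hoory et al., 2006).

We replace each gate of the circuit by a *main stage* of $m$ nodes. Node $i$ reads the bits held by the neighbors of $i$ in each preceding stage, takes the strict majority for each of these stages, and applies the gate. All these bits travel over encoded links, so an erased link is read as 0.

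The flag of an inner link reaches the circuit through a *ramp* of stages of sizes $2,4,\dots,m$. The node that read the link serves as a stage of size 1. In a ramp stage of size $2n$, two nodes take the majority over the neighbors of each vertex of $G_n$.

The receiver runs the last main stage itself. It accepts if the majority of this stage is 1 and the set of erased final links is 1-sparse.

For an absolute constant $c$, the number of nodes, and the total number of trees and stages, are each at most $s\,m^c$. The sender and receiver have at most $m^c$ links per input or output qubit. Every node has size $O(w)$.

## 5 Adversarial Gates on Every Wire

Our first theorem shows that the construction is sound against attacks of any strength and succeeds under weak ones. It is proved in Appendix A.

**Theorem 5.1.** *For all $S,\Delta\ge2$ there are $q=O(\log S+\log\log\Delta)$ and $\varepsilon_0\in(0,1)$ with the following property. Let a classifier of size $s$, an integer $t\ge0$ and $\delta\in(0,1/2)$ be given. For some*
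$$m=O\big(\log(s/\delta)+t\log(1/\varepsilon_0)\big),$$
*Section 4 gives a keyless network of at most $s\,m^c$ nodes, each of size at most $q$. Fix any coupling graphs of degree at most $\Delta$. With probability at least $1-\delta$ over the public codes, the following hold simultaneously for all $\varepsilon_0$-noisy implementations and all $(S,t)$-adversaries.*

*(a) There is a number $\lambda\ge0$ such that $\|\hat{\mathcal E}-\lambda\mathcal E\|_\diamond\le\delta$.*

*(b) If the adversary is $\varepsilon_0$-weak, every input is accepted with probability at least $1-\delta$.*

*For classical data supplied through source nodes, the same codes give these guarantees for every input $x$, with $\lambda$ allowed to depend on $x$.*

Against attackers who hold one wire each and communicate classically, $q$ and $\varepsilon_0$ are absolute constants. Against $\ell$-layer adversarial blocks, $q=O(\log\ell)$. For all-to-all coupling and $t=0$, we obtain $q=O(\log S+\log\log(s/\delta))$, although $\varepsilon_0$ then depends on the size of the network.

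The next corollary can be compared with Theorem 6.1 of Kananian and Jacobsen (2025). The sum of the perturbation strengths no longer appears.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose $\sigma$ is accepted with probability $p_{\rm acc}>0$. Let $\hat y_k(\sigma)$ be the probability of label $k$ given acceptance. Then*
$$|y_k(\sigma)-\hat y_k(\sigma)|\le\delta/p_{\rm acc}.$$

Indeed, $p_{\rm acc}(\hat y_k-y_k)=\mathrm{Tr}\big[(\Pi_k-y_kI)(\hat{\mathcal E}-\lambda\mathcal E)(\sigma)\big]$, and $\|\Pi_k-y_kI\|\le1$.

Nodes that teleport with trusted entangled pairs can also obtain secret keys by measuring some of those pairs. In that setting the restrictions on the attack can be dropped. The next theorem covers arbitrary global unitaries at every cut, and is proved in Appendix B.

**Theorem 5.3.** *Suppose the nodes are ideal and the two ends of each link share an independent secret key of constant length. Then the construction, with keyed link codes, nodes of absolute constant size and $m=O(\log(s/\delta))$, satisfies Theorem 5.1(a) against every adversary that applies an arbitrary channel to each whole cut and its own quantum memory. It also satisfies Theorem 5.1(b) with $t=0$.*

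Rejection cannot be avoided, since the adversary can destroy every wire. The last theorem, proved in Appendix C, shows that three other features of Theorem 5.1 are also necessary.

**Theorem 5.4.** *Consider any keyless network for classical data. Suppose that, without an attack, some input $x'$ is accepted with label $k$ with probability at least $2/3$. Suppose also that, on another input $x$, no $(S,0)$-adversary causes acceptance with label $k$ with probability above $\delta<2/3$. Then:*

*(i) The wires entering the receiver cannot all be classical.*

*(ii) The receiver has at least $\log_2(2/(3\delta))$ incoming wires.*

*(iii) If the data enter only through source nodes of size at most $q$, and links leaving the same source are adjacent in the coupling graph, then $q=\Omega(\log S)$.*

Part (i) is the standard substitution argument. It applies to wire cutting whenever the classical messages are exposed to the adversary. Together with Theorem 5.1, it gives an unconditional advantage of quantum over classical links in this attack model, even when the classifier itself is classical.

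## 6 Conclusions

We showed that a quantum classifier can be spread over very small processors so that bounded-complexity attacks on all of its intermediate states are either harmless or detected. The guarantee needs no keys, survives noise and malicious nodes, and cannot be obtained with classical links.

The result is asymptotic. Our constants are large, and the threshold that we prove decreases rapidly with $S$ and $\Delta$. We also do not cover keyless attacks that combine gates across links with measurement feedback inside a single cut. Finding practical link codes and determining how much feedback can be tolerated remain open.

## Appendix A. Proof of Theorem 5.1

We first bound the amplitude of undetected errors on any given set of links. We then identify the sets of undetected errors that the network cannot handle, and combine the two.

### A.1 Undetected Errors

Let $K$ be an operator whose domain and range contain link $e$ as a tensor factor. Its undetected error on $e$ is
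$$\beta_e(K)=P_eKP_e-\tfrac12P_e\otimes\mathrm{Tr}_e(P_eK).$$
On a codeword, the remainder either erases the link or leaves it *intact*:
$$(K-\beta_e(K))P_e=(I-P_e)KP_e+\tfrac12P_e\otimes\mathrm{Tr}_e(P_eK).\tag{1}$$
The linear maps $\beta_e$ commute. For a set $F$ of links, we write $\beta_F$, $P_F$ and $V_F$ for the products over $F$.

Let $\Omega$ be the set of six single-qubit Pauli eigenstates, and put $\Theta_e(\omega)=V_e|\omega\rangle\langle\omega|V_e^\dagger-I/D$. Every $2\times2$ matrix $O$ equals $\sum_{\omega}\langle\omega|O|\omega\rangle(|\omega\rangle\langle\omega|-I/3)$. Hence
$$V_e^\dagger KV_e=I\otimes\frac{\mathrm{Tr}_eK}{D}+\sum_{\omega\in\Omega}\Big(|\omega\rangle\langle\omega|-\frac I3\Big)\otimes\mathrm{Tr}_e(\Theta_e(\omega)K).\tag{2}$$
Taking the traceless part on the logical qubit gives
$$\beta_e(K)=\sum_{\omega\in\Omega}V_e\Big(|\omega\rangle\langle\omega|-\frac I2\Big)V_e^\dagger\otimes\mathrm{Tr}_e(\Theta_e(\omega)K).\tag{3}$$

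The next lemma bounds these partial traces over a whole family of attacks. It is a relative bound, which matters because the Kraus operators of an adaptive attack may be arbitrarily small.

**Lemma A.1.** *Let $v_e$, for $e\in G$, be independent uniform unit vectors in $\mathbb C^D$. For $T:\mathcal H_G\otimes\mathcal K\to\mathcal H_G\otimes\mathcal K'$, put*
$$T_v=\mathrm{Tr}_G\Big[\bigotimes_{e\in G}\big(|v_e\rangle\langle v_e|-I/D\big)\,T\Big].$$
*Let $p\ge1$ be an integer, and let $\mathcal T$ be a fixed family of such operators whose $p$-th tensor powers span a space of dimension at most $h$. Then, with $\kappa=4p/\sqrt D$,*
$$\mathbb E\sup_{0\ne T\in\mathcal T}\Big(\frac{\nu(T_v)}{\nu(T)}\Big)^{2p}\le h\,\kappa^{2p|G|}.$$

*Proof.* Draw a uniform unit vector $v'_e\perp v_e$, and put $a_e=(v_e+v'_e)/\sqrt2$ and $b_e=(v_e-v'_e)/\sqrt2$. Then $(a_e,b_e)$ is a uniform orthonormal pair, and
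$$|v_e\rangle\langle v_e|-I/D=(1-1/D)\,\mathbb E\big[\,|a_e\rangle\langle b_e|+|b_e\rangle\langle a_e|\ \big|\ v_e\big].$$
By the inequalities of Jensen and Minkowski, we may replace $T_v$ by $\Lambda(T)=\langle b|T|a\rangle$, where $a=\bigotimes a_e$ and $b=\bigotimes b_e$. This costs a factor $2^{|G|}$ in the $L^{2p}$ norm.

Let $\{T_i\}$ be an orthonormal basis of the span of the tensor powers. For every nonzero $T\in\mathcal T$,
$$\frac{\|\Lambda(T)\|_2^{2p}}{\|T\|_2^{2p}}\le\sum_i\|\Lambda^{\otimes p}(T_i)\|_2^2.$$
On the Hilbert–Schmidt space, $\Lambda^\dagger\Lambda=\bigotimes_e\big(|b_e\rangle\langle b_e|\otimes|\bar a_e\rangle\langle\bar a_e|\big)\otimes I$. A uniform unit vector $v$ in dimension $n$ satisfies
$$\mathbb E\,|v\rangle\langle v|^{\otimes p}\le\binom{n+p-1}{p}^{-1}I\le(p/n)^pI.$$
Averaging first over $b$ given $a$, and then over $a$, gives $\mathbb E(\Lambda^\dagger\Lambda)^{\otimes p}\le(p/(D-1))^{2p|G|}I$.

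Therefore $\sup_T\|T_v\|_2/\|T\|_2$ has $L^{2p}$ norm at most $h^{1/2p}(2p/(D-1))^{|G|}$. Passing to $\nu$ multiplies the ratio by $D^{|G|/2}$, and $2p\sqrt D/(D-1)\le\kappa$. ∎

We represent an attack on a cut by an isometry $W$ that retains its outcome or its ancillas. Let $N(F)$ be the set of links within distance $S$ of $F$ in the coupling graph. For a set $F$ within one cut, define
$$\xi(F)=\sup_W\|\beta_F(W)P_{N(F)}\|,$$
where $W$ ranges over all local and shallow attacks. For general $F$, let $\xi(F)$ be the product of these quantities over the cuts.

**Lemma A.2.** *For $\eta\in(0,1/2)$ there is $w=O(\log S+\log\log\Delta+\log(1/\eta))$ such that $\mathbb E\,\xi(F)\le\eta^{|F|}$ for every $F$.*

*Proof.* Codes in different cuts are independent, and $\xi(\emptyset)=1$. We may therefore take $F$ nonempty and within one cut.

Take $w$ divisible by four and $p=2^{w/4}$, so that $\kappa=4/p$. There are at most $Q=(\Delta+1)^Sw(S+1)$ wires and ancillas within distance $S$ of a link. Choose $w$ so that
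$$\big(2SQ^2(p+1)^{32}\big)^{wS}\le2^{2p},\qquad(1+4\kappa)^{2wS}\le2,\qquad18\sqrt\kappa\le\eta.\tag{4}$$
The logarithm of the first left-hand side is $O(w^2S^2\log\Delta)$, so a width of the stated order suffices.

A *layout* specifies the order of the gates and the qubits on which they act. For a fixed layout with $g$ gates, every operator to which we apply Lemma A.1 has degree at most one in each of $32g$ variables, namely the gate entries and their conjugates. Counting monomials gives $h\le(p+1)^{32g}$. To take a supremum over layouts, we add the $2p$-th moments.

*Local attacks.* Let $\zeta_e=\sup_K\|\beta_e(K)\|/\nu(K)$, where $K$ ranges over the permitted nonzero Kraus factors on link $e$. There are at most $Q^{2wS}$ layouts. Equation (3), Lemma A.1 and (4) give $\mathbb E\zeta_e\le6\cdot\frac12\cdot2\kappa=6\kappa$.

For $W=\sum_j\bigotimes_eK_{j,e}\otimes|j\rangle$ we have
$$\beta_F(W)^\dagger\beta_F(W)\le\prod_{e\in F}\zeta_e^2\ \sum_j\prod_{e\in F}\nu(K_{j,e})^2\bigotimes_{e\notin F}K_{j,e}^\dagger K_{j,e}.$$
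The sum is the normalized partial trace over $F$ of $W^\dagger W=I$, so it equals the identity. The $\zeta_e$ are independent. Hence the supremum over local attacks has expectation at most $(6\kappa)^{|F|}$.

*Shallow attacks.* Let $\hat U$ consist of the gates in the backward light cones of the wires of $F$. There are at most $wS|F|$ of them. The other gates can be applied afterwards and do not touch these wires, so they do not affect the norm.

Let $H\subseteq N(F)\setminus F$ be the set of other links that $\hat U$ involves, so that $|H|\le2wS|F|$. We regard $\hat U$ as an isometry on the wires of $F\cup H$.

To specify its layout, list for each wire of $F$ the gates of its light cone. Record the qubits of each gate and its depth, which is at most $S$. Gates of equal depth are disjoint, so these lists determine the circuit's layout. There are thus at most $(2SQ^2)^{wS|F|}$ layouts.

For $\omega\in\Omega^F$, put $R_\omega=\mathrm{Tr}_F\big[\bigotimes_e\Theta_e(\omega_e)\,\hat U\big]$. By (3),
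$$\|\beta_F(W)P_{N(F)}\|\le2^{-|F|}\sum_{\omega\in\Omega^F}\|R_\omega V_H\|.\tag{5}$$
Fix $\omega$ and let $\alpha=\sup_{\hat U}\nu(R_\omega)$. This depends only on the codes of $F$. Since $\nu(\hat U)=1$, Lemma A.1 and (4) give $\mathbb E\alpha\le(2\kappa)^{|F|}$.

It remains to show that $R_\omega$ is small on the codewords of $H$. Put $T=R_\omega^\dagger R_\omega$. Each $\Theta_e$ has trace norm at most 2, so $\|R_\omega\|\le2^{|F|}$ and $\nu(T)\le2^{|F|}\alpha$.

For $G\subseteq H$, let $T^G$ be the normalized partial trace of $T$ over $H\setminus G$. Then $\nu(T^G)\le\nu(T)$. Applying (2) to every link of $H$ gives
$$\|V_H^\dagger TV_H\|\le\sum_{G\subseteq H}\Big(\frac23\Big)^{|G|}\sum_{\omega'\in\Omega^G}\Big|\mathrm{Tr}\Big[\bigotimes_{e\in G}\Theta_e(\omega'_e)\,T^G\Big]\Big|.$$

Condition on the codes of $F$. The family of operators $T^G$ is then independent of the codes of $H$. For a fixed layout, Lemma A.1 and Minkowski's inequality bound the $L^{2p}$ norm of $\sup\|V_H^\dagger TV_H\|/\nu(T)$ by
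$$h^{1/2p}(1+4\kappa)^{|H|}\le h^{1/2p}\,2^{|F|}.$$
By (4), the supremum over all layouts has conditional expectation at most $4^{|F|}$. Consequently
$$\mathbb E\sup_{\hat U}\|R_\omega V_H\|^2\le4^{|F|}2^{|F|}\,\mathbb E\alpha\le(16\kappa)^{|F|}.$$
By (5), the supremum over shallow attacks has expectation at most $(12\sqrt\kappa)^{|F|}$. Adding the two cases gives $\mathbb E\xi(F)\le(18\sqrt\kappa)^{|F|}\le\eta^{|F|}$. ∎

### A.2 Bad Sets of Links

Let $X$ be a set of links. A stage of $n\ge2$ nodes is *overloaded* if more than $n/16$ of its incoming links lie in $X$. A data link is *masked* if it lies in $X$ or has an overloaded stage in its ramp.

Put $f(X)=0$ if the masked links are 1-sparse and no main stage is overloaded. Otherwise put $f(X)=1$. Every Boolean function has a unique expansion $f(X)=\sum_{F\subseteq X}f_F$, and we define
$$\mathrm{wt}(f)=\sum_F|f_F|(2\eta)^{|F|}.$$

**Lemma A.3.** *For a sufficiently small absolute constant $\eta$, we have $\mathrm{wt}(f)\le2s\,m^c2^{-m}$ whenever $s\,m^c2^{-m}\le1$.*

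*Proof.* The weight is subadditive, and it is multiplicative for functions of disjoint sets of links. An OR of such functions, with weights $x_i$, therefore has weight at most $\prod_i(1+x_i)-1$.

Now consider the function "at least $k$ of $n$". Its coefficients of degree $j$ vanish for $j<k$, and they are at most $2^j$ in absolute value by Möbius inversion. When applied to functions of disjoint sets of links, each of weight at most $x\le1/2$, it has weight at most $2^n(2x)^k$.

A stage of size $n$ has at most $2rn$ incoming links. The event that it is overloaded thus has weight at most $\theta^n$, where $\theta=2^{2r}(4\eta)^{1/16}$. The event that a given data link is masked has weight at most
$$x_0=(1+2\eta)\prod_{j\ge1}\big(1+\theta^{2^j}\big)-1.$$
Choose $\eta$ so that $\theta\le1/2$ and $x_0\le2^{-A-3}$.

The event that a vertex of height $j$ is 1-dense for the masked set has weight at most $x_j$, where $x_{j+1}=2^{A+2}x_j^2$. Hence $x_L\le2^{-2^L}=2^{-m}$.

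Finally, $f$ is the OR of at most $s\,m^c$ events on disjoint sets of links, one for each root and one for each main stage. Each has weight at most $2^{-m}$, and the bound follows. ∎

The next lemma is one-sided. For $b=0$, it allows the adversary to erase any links of the monitor.

**Lemma A.4.** *Let $f(X)=0$ and $b\in\{0,1\}$. Consider a classical run of the monitor in which every link outside $X$ has ideal endpoints and never changes $b$ into $1-b$. Let $z$ be such that $z_e=b$ only if $e$ is unmasked and has flag $b$. If $\varphi(z)=b$, then the majority of the last stage is $b$.*

*Proof.* Assign to each stage the value that it represents in an error-free evaluation of $\varphi(z)$. We show by induction that, in every stage of value $b$, the ideal nodes holding $1-b$ make up at most $1/8$ of the stage. This holds for the stages of size 1 by assumption.

Any other stage of value $b$ is a main stage or lies in the ramp of an unmasked link, so it is not overloaded. At most $1/16$ of its nodes therefore have an incoming link in $X$. By monotonicity, any other node holds $b$ unless, in some preceding stage of value $b$, at least half of its neighbors hold $1-b$.

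For a set of density at most $1/8$, the spectral bound and Chebyshev's inequality show that the fraction of vertices with at least half of their neighbors in the set is at most
$$\frac{(1/8)^2(1/8)}{(3/8)^2}=\frac1{72}.$$
There are at most two preceding stages, and $1/16+2/72<1/8$. This completes the induction. The nodes of the last stage are ideal, so its majority is $b$. ∎

### A.3 Completing the Proof

Fix $\eta$ by Lemma A.3, and then $w$ by Lemma A.2. For a node $u$, let $\Gamma(u)$ consist of the links entering $u$, together with $N(\{e\})$ for every link $e$ leaving $u$. For a set $Y$ of nodes, put $\Gamma(Y)=\bigcup_{u\in Y}\Gamma(u)$.

There is $B=B(S,\Delta)$ such that $|\Gamma(u)|\le B$ and every link lies in at most $B$ of these sets. Put
$$\varepsilon=\min\{\eta^B/(2B),\ \eta^24^{-wS}\},\qquad\varepsilon_0=\varepsilon^2.$$
Choose a power of two $m$, of the order stated in the theorem, with
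$$2s\,m^c\,2^{-m}\varepsilon^{-t}\le\delta^2/3.\tag{6}$$

**Step 1: Expanding the run.** Purify all operations. An ideal node is an isometry $J_u$ that keeps its discarded qubits and copies of its classical bits in a private register. By continuity of the Stinespring dilation (Kretschmann et al., 2008), a noisy node has a dilation $\tilde J_u$ with $\|\tilde J_u-J_u\|\le\sqrt{\varepsilon_0}=\varepsilon$.

At the end, also apply the purified ideal decoder to the blocks held by the sinks. This does not change $\hat{\mathcal E}$. Let $\mathcal R$ be the isometry of the whole run, let $\Pi_{\rm acc}$ project onto acceptance, and let $M$ be the set of malicious nodes.

The operation $W$ at a cut is a direct sum of permitted attacks, controlled by the adversary's choice. It therefore also satisfies $\|\beta_F(W)P_{N(F)}\|\le\xi(F)$.

Write $\tilde J_u=J_u+(\tilde J_u-J_u)$ at every node outside $M$. At every link, split $W$ using $\mathrm{id}=(\mathrm{id}-\beta_e)+\beta_e$. This gives
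$$\mathcal R=\sum_{Y,Z}\mathcal R[Y,Z],$$
where $Y$ and $Z$ are the sets of nodes and links at which the second summand is chosen. Associate with each term the set $X=Z\cup\Gamma(Y\cup M)$. Call the term *bad* if $f(X)=1$ and *good* otherwise.

**Step 2: The bad terms have a small sum.** Fix a set $F$ of links. Let $\mathcal U$ be the set of nodes $u$ with $\Gamma(u)\cap F\ne\emptyset$, so that $|\mathcal U|\le B|F|$.

Group the terms with $X\supseteq F$ according to $Y_1=(Y\cup M)\cap\mathcal U$. Within a group, the condition $X\supseteq F$ says that $Z$ contains $F'=F\setminus\Gamma(Y_1)$. All other choices are summed freely, which restores the actual operations outside $\mathcal U$ and $F'$.

Every node sending a link of $N(F')$ lies in $\mathcal U\setminus Y_1$, so it acts ideally. We may therefore insert the projectors $P_{N(F')}$ before the cuts. The sum of the group has norm at most $\varepsilon^{|Y_1\setminus M|}\xi(F')$. Thus
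$$\Big\|\sum_{Y,Z:\ X\supseteq F}\mathcal R[Y,Z]\Big\|\le\varepsilon^{-t}\,\Xi(F),\qquad\Xi(F):=\sum_{Y_1\subseteq\mathcal U}\varepsilon^{|Y_1|}\,\xi\big(F\setminus\Gamma(Y_1)\big).$$
The quantity $\Xi(F)$ depends only on the wiring, the coupling graphs and the codes. By Lemma A.2,
$$\mathbb E\,\Xi(F)\le\eta^{|F|}\big(1+\varepsilon\eta^{-B}\big)^{B|F|}\le(2\eta)^{|F|}.$$

Expanding $f$ shows that the sum $\mathcal R_{\rm bad}$ of the bad terms satisfies
$$\|\mathcal R_{\rm bad}\|\le\varepsilon^{-t}\sum_F|f_F|\,\Xi(F).\tag{7}$$
By Lemma A.3 and (6), the right-hand side has expectation at most $\delta^2/3$. Markov's inequality shows that it is at most $\delta/3$ with probability at least $1-\delta$. This event does not depend on the adversary, the noise or the data.

**Step 3: The good terms are correct or rejected.** Fix a good term. Every link outside $X$ has ideal endpoints, so (1) splits it into an erased part and an intact part. Regard the links in $X$ as not intact.

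On every link that is not intact, insert a resolution of the identity before and after the cut, using an orthonormal basis that begins with $V_e|0\rangle,V_e|1\rangle$. Also expand the private registers of the nodes in $Y\cup M$ in the computational basis. Call the resulting summands *elementary*.

In an elementary summand, an intact link transmits its qubit unchanged and has flag 1. Every other link has a fixed basis vector at each end. The adversary's memory and the nodes in $Y\cup M$ therefore factor out as a fixed vector. All flags and monitor bits at ideal nodes have definite values, so the summand is either accepted or rejected.

Suppose it is accepted. Set $z_e=0$ exactly for the inner links that are erased and unmasked. A link outside $X$ never changes 0 into 1. Lemma A.4 with $b=0$ thus forces $\varphi(z)=1$. Every data link that is not intact lies in one of three sets:

- the masked links;
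- the erased, unmasked inner links;
- the erased final links.

The first is 1-sparse because $f(X)=0$. The second is 1-sparse because $\varphi(z)=1$, and the third by the receiver's test. Their union is 3-sparse.

Up to a fixed vector, the summand is therefore the purified circuit of Fact 3.1, with operators $|i\rangle\langle j|$ on a 3-sparse set of wires and with the gates in $Y\cup M$ removed. Each removed gate has a nonzero matrix element, and all its wires belong to that set. We can restore it between the corresponding basis states, which only tensors the operator with a nonzero vector.

For Pauli errors on these wires, the purified circuit is a dilation of $C(\cdot)C^\dagger$, so it has the form $C\otimes|g\rangle$. By linearity, the same holds for the operators $|i\rangle\langle j|$, and hence for every accepted elementary summand.

Summing over the good terms gives $\Pi_{\rm acc}\mathcal R=C\otimes|g\rangle+\Pi_{\rm acc}\mathcal R_{\rm bad}$ for some vector $g$. Put $\lambda=\|g\|^2$ and trace out everything except the output. Then
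$$\|\hat{\mathcal E}-\lambda\mathcal E\|_\diamond\le\|\mathcal R_{\rm bad}\|\,\big(2+\|\mathcal R_{\rm bad}\|\big)\le\delta.$$
This proves (a).

**Step 4: Weak adversaries.** We now expand the cuts differently. Write each adversarial gate as the identity plus a term of norm at most $\varepsilon$. Let $Z$ be the set of links with a wire on which a second summand acts. Links outside $Z$ are intact.

At most $wS|F|$ gates touch the wires of $F$. The condition $Z\supseteq F$ involves only these gates, and it requires the second summand at no fewer than $|F|/2$ of them. The corresponding sum has norm at most $2^{wS|F|}\varepsilon^{|F|/2}\le\eta^{|F|}$. Step 2 thus applies with $\eta^{|F|}$ in place of $\xi(F)$, and gives $\|\mathcal R_{\rm bad}\|\le\delta^2/3$ for every choice of codes.

In an elementary summand of a good term, all links outside $X$ are intact. Set $z_e=1$ exactly for the unmasked inner links. Then $\varphi(z)=1$, and Lemma A.4 with $b=1$ shows that the last stage has majority 1. The erased final links lie in $X$, so they are masked and hence 1-sparse.

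Every good term is therefore accepted, and the rejection probability is at most $\|\mathcal R_{\rm bad}\|^2\le\delta$. This proves (b). ∎

## Appendix B. Proof of Theorem 5.3

The key of link $e$ is a uniformly random Clifford operation on $w$ qubits. The code $V_e$ appends $w-1$ qubits in the state $|0\rangle$ and applies this operation. Take $\eta$ from Lemma A.3, and choose the constant $w$ so that $3/\sqrt{D-1}\le\eta$. Choose $m$ by (6) with $t=0$.

We use the expansion of Step 1 with $Y=M=\emptyset$. Let $F$ be a set of links in one cut, and let $W$ be the adversary's isometry there. Any vector produced by the earlier part of the expansion has the form $V_F\phi$, where $\phi$ is independent of the keys of $F$. We have
$$\beta_e(W)=\tfrac12\sum_\tau V_e\tau V_e^\dagger\otimes\mathrm{Tr}_e(V_e\tau V_e^\dagger W),$$
where $\tau$ ranges over the three nonidentity Pauli matrices.

Each $V_e\tau V_e^\dagger$ equals $|a_e\rangle\langle b_e|+|b_e\rangle\langle a_e|$, where $(a_e,b_e)$ is the image under $V_e$ of a fixed orthonormal pair. Thus $\beta_F(W)V_F\phi$ is a sum of $6^{|F|}$ vectors, each with a norm of the form $2^{-|F|}\|(I\otimes\langle b|W|a\rangle)\phi\|$.

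The Clifford group is a unitary 2-design (Dankert et al., 2009), so the mean square of this norm can be computed with uniform orthonormal pairs. For such pairs, $\mathbb E[\,|b\rangle\langle b|\mid a\,]\le(D-1)^{-|F|}I$. Since $W^\dagger W=I$, Minkowski's inequality gives
$$\big(\mathbb E\|\beta_F(W)V_F\phi\|^2\big)^{1/2}\le\eta^{|F|}\|\phi\|.$$

Apply this cut by cut, and expand $f$ as in (7). For every unit input vector $\psi$, possibly entangled with a reference,
$$\big(\mathbb E\|\mathcal R_{\rm bad}\psi\|^2\big)^{1/2}\le\mathrm{wt}(f)\le\delta/3.$$
Step 3 used no restriction on the attack and holds for each value of the keys. Averaging over the keys proves (a), with $\lambda=\mathbb E\|g\|^2$. Step 4 holds for all codes and proves (b). ∎

## Appendix C. Proof of Theorem 5.4

Let $\rho'$ be the joint state of the $n$ wires entering the receiver on input $x'$ without an attack. The network is keyless, so the receiver's decision depends only on these wires. Each of the following attacks is run on input $x$.

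(i) Suppose $\rho'$ is diagonal in the computational basis. The adversary samples a string from it and overwrites the wires entering the receiver with that string. This is a local attack with $S=1$. The receiver accepts label $k$ with probability at least $2/3$, a contradiction.

(ii) The adversary overwrites these wires with uniformly random bits. Since $I/2^n\ge2^{-n}\rho'$, label $k$ is accepted with probability at least $\frac23\,2^{-n}$. This must be at most $\delta$.

(iii) Each source node emits a state of at most $q$ qubits. For each source, the adversary prepares on ancillas a purification of the state emitted on input $x'$, and swaps that state into the outgoing wires. This takes $2^{O(q)}$ gates per source, and different sources involve disjoint qubits.

Unless $S\le2^{O(q)}$, this is a permitted shallow attack. The network then behaves exactly as it does on $x'$, a contradiction. Hence $q=\Omega(\log S)$. ∎
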